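\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\net}{\mathcal{N}}
\newcommand{\Asm}{\mathcal{A}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Fin}{Fin}
\DeclareMathOperator{\Set}{Set}
\DeclareMathOperator{\reach}{reach}
\newcommand{\snd}[1]{\xrightarrow{!#1}}
\newcommand{\rcv}[1]{\xrightarrow{?#1}}
\newcommand{\task}[1]{\langle #1\rangle}
\newcommand{\m}[1]{\mathit{#1}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\decision}[3]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{%
\emph{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3}}\par\medskip}

\begin{document}

\title{Liveness in Broadcast Networks\\ under Weak and Strong Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a broadcast network, arbitrarily many identical finite-state clients exchange messages that may get lost. Chini, Meyer, and Saivasan showed that liveness for this model is decidable in polynomial time. The computations they consider may starve a client or drop all messages on a link. We determine the complexity of liveness when such computations are excluded by the six classical fairness assumptions for message passing. The problem is $\NP$-complete under weak or strong process fairness, $\PS$-complete under weak channel or weak communication fairness, and undecidable under strong channel or strong communication fairness. Any combination of the six has the complexity of its hardest member. Polynomial time is retained if fairness is imposed on sends only.

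The lower bounds hold for the mere existence of a fair infinite computation, so they also apply to LTL model checking with a fixed formula. For undecidability, it suffices to assume that a link which is given infinitely many deliverable messages delivers infinitely many of them.
\end{abstract}

\section{Introduction}

A parameterized system is a family of programs, one for each number of participants. Verifying it means proving all members correct at once. Broadcast networks~\cite{DSZ10} are among the few models where this is cheap. Such a network runs any number of copies of a finite automaton, called clients. In a step, one client sends a message, and an arbitrary subset of the clients that are ready for it receive it.

Coverability~\cite{DSTZ12} and synchronization~\cite{Fournier15} in broadcast networks are in $\PT$. Chini, Meyer, and Saivasan~\cite{CMS19} proved the same for liveness. They also treated a fair variant, where each client that moves infinitely often has to see a final state infinitely often. From these results, they derived algorithms for LTL model checking that are polynomial in the size of the network.

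We ask how much fairness these results tolerate. The fair variant of~\cite{CMS19} constrains the clients that \emph{do} move. It says nothing about a client that \emph{could} move but is never scheduled, or about a link that drops every message. A liveness proof usually has to exclude such behavior. The classical way is to name a set of tasks and to demand that a task is performed infinitely often if it is eventually always enabled (weak fairness), or if it is enabled infinitely often (strong fairness). For message passing, there are three standard kinds of tasks~\cite{KR83,AFK88}: a \emph{process} moves, a \emph{channel} between two processes is used, or two processes carry out a particular \emph{communication}. Since a broadcast needs no partner, we add a fourth kind: a client takes a particular \emph{send}.

Our main contribution is the following classification. It holds for both liveness problems of~\cite{CMS19}.

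\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Tasks & Weak fairness & Strong fairness\\
\hline
send & in $\PT$ & in $\PT$\\
process & $\NP$-complete & $\NP$-complete\\
channel & $\PS$-complete & undecidable\\
communication & $\PS$-complete & undecidable\\
\hline
\end{tabular}
\end{center}

Any combination of the six classical assumptions has the complexity of its hardest member. The lower bounds need no final states. Hence, unless $\PT=\NP$, none of the six admits a model checking algorithm that is polynomial in the network, even for a fixed formula. Undecidability does not need a fair scheduler either. It already arises if we only forbid a link to lose, from some point on, all of infinitely many deliverable messages.

The main obstacle for the upper bounds is that clients can no longer be copied freely. Under weak channel fairness, one client may be able to run forever where two copies of it cannot. Moreover, each client that we add to a computation creates new tasks with all other clients. We show that at most one client per state of the automaton needs to be tracked individually. All others can be multiplied until any two of them are dispensable. The remaining clients then keep the network running while the two are steered to a place where their task is performed or disabled.

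\subsubsection*{Related Work}

Liveness of broadcast networks was first studied in~\cite{DSZ10}. Later work considered restricted reconfiguration~\cite{BBM18}, cutoffs and losses at the sender~\cite{BBM21}, probabilistic clients~\cite{BFS14}, and random schedulers~\cite{BGW22}. We are not aware of earlier complexity results for this model under the assumptions in the table. The formulation in terms of tasks follows~\cite{GH19}.

The closest results are the following two. Delzanno, Sangnier, Traverso, and Zavattaro~\cite{DSTZ12} proved that reachability is $\NP$-complete for queries that test the presence and absence of states, and $\PS$-complete for queries that count clients. Our first two lower bounds show that fairness alone can enforce constraints of these kinds. We also borrow their copying argument, and their abstraction by a few concrete clients and a set of states. Esparza, Finkel, and Mayr~\cite{EFM99} proved that the existence of an infinite computation is undecidable for \emph{reliable} broadcasts; see~\cite{GSS25} for a decidable fragment. Theorem~\ref{thm:gap} extends their result to links that are merely fair. It reuses their idea that a simulation error should cost a process, so that only finitely many errors occur.

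For Petri nets, fair non-termination is undecidable under strong fairness~\cite{Carstensen87} and decidable under weak fairness~\cite{Jancar90}; see~\cite{HRY91} for a taxonomy. Fair channels also lead to undecidability in systems with lossy queues~\cite{AJ96}. Cutoffs for guarded protocols under fair scheduling are given in~\cite{AJK16}. We close a cycle by means of a flow, as in~\cite{GS92,DEGM15}. The idea of letting one group of copies supply messages while another one is moved back appears in~\cite{FMW16}.

\section{Broadcast Networks}\label{sec:model}

We use the model of~\cite{CMS19}. A \emph{broadcast network} $\net=(D,P)$ consists of a finite set $D$ of messages and a finite automaton $P=(Q,I,\delta)$ with states $Q$ and initial states $I$. Each transition in $\delta$ is a \emph{send} $p\snd{a}p'$ or a \emph{receive} $q\rcv{a}q'$, where $a\in D$. A send and a receive with the same message \emph{match}. State $p$ \emph{offers to} state $q$ if a send leaving $p$ matches a receive leaving $q$. We let $|\net|=|D|+|Q|+|\delta|$.

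A \emph{configuration} is a tuple $c\in Q^n$ with $n\geq 1$. We write $|c|=n$, $c[i]$ for the state of client $i$, and $\Set(c)$ for the set of states in $c$. In a \emph{step}, one client takes a send, any number of other clients each take a matching receive, and the rest stay idle. A step records its two configurations and who takes which transition. A \emph{computation} is a sequence of consecutive steps. It is \emph{initialized} if it starts in $I^n$, and its configurations are then \emph{reachable}.

Let $\pi$ be an infinite computation and $F\subseteq Q$ a set of final states. The set $\Inf(\pi)$ contains the clients that move infinitely often, and $\Fin(\pi)$ those that are in $F$ infinitely often. An \emph{objective} is one of
\[
\text{(O1) } \Fin(\pi)\neq\emptyset,\quad\
\text{(O2) } \Fin(\pi)\cap\Inf(\pi)\neq\emptyset,\quad\
\text{(O3) } \Inf(\pi)\subseteq\Fin(\pi).
\]
Objectives (O1) and (O3) define \emph{Liveness Verification} and \emph{Fair Liveness Verification} in~\cite{CMS19}. We need (O2) for model checking. If $F=Q$, every infinite computation meets all three.

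In a finite computation, we can \emph{copy} a client $i$~\cite{DSTZ12,BBM21}. The copy starts in the same state as $i$, takes the same receives at the same time, and repeats each send of $i$ in an extra step without receivers. Every old step survives, possibly with one more receiver, and every old configuration $c$ reappears as $(c,c[i])$. No new states or transitions are used. The new client may also copy $i$ on a segment only, and stay idle before and after it.

For $S\subseteq Q$, let $\reach(S)$ be the union of all sets $\Set(c)\subseteq S$ with $c$ reachable.

\begin{lemma}\label{lem:reach}
The set $\reach(S)$ is computable in polynomial time. A non-empty $S$ equals $\Set(c)$ for some reachable $c$ if and only if $\reach(S)=S$.
\end{lemma}
\begin{proof}
For the second claim, run computations on disjoint sets of clients one after the other. For the first, we use that \emph{synchronization} is in $\PT$~\cite{Fournier15,BBM18}: given a network and a set of states, decide whether some reachable configuration has all its clients in this set. To test $q\in S$, add a fresh state $f$, a fresh message $z$, the send $q\snd{z}f$, and the receives $s\rcv{z}f$ for $s\in S$. If $q\in\reach(S)$, the new network can synchronize in $\{f\}$. Conversely, deleting all $z$-steps from a synchronizing computation yields a reachable $c$ with $q\in\Set(c)\subseteq S$.
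\qed
\end{proof}

\subsubsection*{Fairness}

Let $i\neq j$ be clients, $t$ a send, and $t'$ a matching receive. A step \emph{performs}
\begin{itemize}
\item the \emph{send task} $\task{i,t}$ if $i$ takes $t$,
\item the \emph{process task} $\task{i}$ if $i$ sends or receives,
\item the \emph{channel task} $\task{i,j}$ if $i$ sends and $j$ receives,
\item the \emph{communication task} $\task{i,t,j,t'}$ if $i$ takes $t$ and $j$ takes $t'$.
\end{itemize}
A task is \emph{enabled} in $c$ if some step from $c$ performs it. An infinite computation is \emph{weakly fair} for a task if the task is disabled infinitely often or performed infinitely often. It is \emph{strongly fair} for the task if the task is enabled only finitely often or performed infinitely often. An \emph{assumption} demands weak or strong fairness for all tasks of one kind. The six assumptions on processes, channels, and communications are called \emph{classical}. Fix an objective and a set $\Asm$ of assumptions.

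\decision{Liveness under $\Asm$}{A broadcast network $\net$ and final states $F\subseteq Q$.}{Is there an initialized infinite computation that satisfies all assumptions in $\Asm$ and meets the objective?}

\begin{theorem}\label{thm:main}
Let $\Asm$ be a non-empty set of classical assumptions. For each of the three objectives, Liveness under $\Asm$ is
\begin{enumerate}
\item[(a)] $\NP$-complete if $\Asm$ contains only assumptions on processes,
\item[(b)] $\PS$-complete if $\Asm$ contains weak channel or weak communication fairness, but neither of their strong versions,
\item[(c)] undecidable if $\Asm$ contains strong channel or strong communication fairness.
\end{enumerate}
The lower bounds hold for $F=Q$.
\end{theorem}

Section~\ref{sec:rounds} gives the characterization behind the upper bounds. Sections~\ref{sec:process} to~\ref{sec:strong} prove the three cases.

\section{Fair Computations}\label{sec:rounds}

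In this section, $\Asm$ is any set of assumptions without strong channel and strong communication fairness. We treat slightly more general tasks, which will be useful for model checking. They are given by a list of sets $\Sigma$ of sends and a list of sets $\Theta$ of matching pairs, both part of the input. The send task $\task{i,\Sigma}$ is performed when $i$ takes a send from $\Sigma$. The \emph{pair task} $\task{i,j,\Theta}$, for $i\neq j$, is performed when $i$ takes $t$ and $j$ takes $t'$ for some $(t,t')\in\Theta$. We demand weak fairness for all pair tasks. Singletons give back the send and communication tasks, and the set of all matching pairs gives the channel tasks. If $\Asm$ mentions neither channels nor communications, there are no pair tasks.

A finite computation \emph{discharges} a task if it performs the task or visits a configuration where the task is disabled. Repeating a cycle forever is weakly fair for exactly the tasks that the cycle discharges.

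A \emph{profile} is a strongly connected subgraph $X=(S_X,T_X)$ of $P$. It is \emph{trivial} if it has one state and no transition. In an infinite computation, the states and transitions that a client sees infinitely often form the profile of that client. We define three conditions on profiles.
\begin{itemize}
\item A set of profiles \emph{meets} (O1), (O2), or (O3) if some profile, some non-trivial profile, or every non-trivial profile in it contains a final state, respectively.
\item Profile $X$ is \emph{strongly send-fair} if $T_X$ intersects each $\Sigma$ that has a transition leaving some state of $X$. It is \emph{weakly send-fair} if $T_X$ intersects each $\Sigma$ that has, for every state of $X$, a transition leaving that state.
\item The pair $(X,Y)$ is \emph{compatible} if, for each $\Theta$, some $(p,q)\in S_X\times S_Y$ is not the pair of sources of a member of $\Theta$, or some $(t,t')\in T_X\times T_Y$ lies in $\Theta$.
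\end{itemize}
A computation meets the objective, or is send-fair, exactly if the profiles of its clients have the corresponding property.

Fix $k\geq 0$. We call the first $k$ clients \emph{leaders} and the others \emph{contributors}. The \emph{abstraction} of a configuration is $(v,S)$, where $v\in Q^k$ lists the states of the leaders and $S$ is the set of states of the contributors. Suppose one finite computation ends in the abstraction in which another one starts. Then we can \emph{glue} them. For each state in $S$, we copy contributors on the side that has fewer of them in that state. After renumbering the contributors, the two computations can be concatenated.

A \emph{round} is a non-empty finite computation $\rho$ with the following properties. It starts and ends in the same abstraction $(v,S)$. The contributors stay within $S$. If $T$ is the set of transitions they take, each transition in $T$ lies on a cycle of the graph $(S,T)$. The components of $(S,T)$ are thus profiles, called the \emph{contributor profiles}. Each leader follows a closed walk, which gives a \emph{leader profile}. Note that a round need not return to its first configuration. The round is \emph{good} if the following conditions hold.
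\begin{enumerate}
\item[(G1)] Some reachable configuration has abstraction $(v,S)$.
\item[(G2)] The profiles meet the objective and are send-fair as far as $\Asm$ demands.
\item[(G3)] The round discharges all pair tasks between leaders. A pair $(X,Y)$ of its profiles is compatible whenever at least one of the two is a contributor profile. This includes the case $X=Y$.
\item[(G4)] If $\Asm$ demands process fairness, let $q$ be the state of any trivial profile. Then no send leaves $q$. For weak fairness, some configuration of $\rho$ contains no state that offers to $q$. For strong fairness, no profile contains such a state.
\end{enumerate}

The next two lemmas show that good rounds characterize the positive instances. The first one merges profiles that overlap. The point is that a merged profile with two clients is compatible with itself.

\begin{lemma}\label{lem:necessary}
If an initialized infinite computation satisfies $\Asm$ and meets the objective, there is a good round with $k\leq|Q|$. Without pair tasks, $k=0$ suffices.
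\end{lemma}
\begin{proof}
Let $\pi$ be the computation. It contains finitely many distinct steps. Hence it has a segment $\sigma=e\rightarrow^+e$ that consists of exactly the steps occurring infinitely often. On $\sigma$, each client traverses exactly its profile. Moreover, $\sigma$ discharges every task for which $\pi$ is weakly fair.

Let $H$ be the union of the profiles of all clients. Each connected component of $H$ is a union of overlapping profiles, and so is a profile. If there are pair tasks, we make a client a leader when no other client lies in its component. Otherwise there are no leaders. In both cases $k\leq|Q|$, and we number the leaders first. Let $S$ be the set of states that contributors visit on $\sigma$. For $s\in S$, fix a contributor $i_s$ that visits $s$.

We obtain $\rho$ from $\sigma\sigma\sigma$ by adding one contributor for each $s\in S$. It waits in $s$ until $i_s$ is in $s$ during the first $\sigma$. It then copies $i_s$ until $i_s$ is in $s$ during the third $\sigma$, and stays idle afterwards. This is a round whose profiles are the components of $H$. Every configuration of the second $\sigma$ reappears in $\rho$ with the same set of states.

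The first configuration of $\rho$ is reachable. Indeed, run $\pi$ up to the end of $\sigma$, and let the new client for $s$ copy $i_s$ from the beginning until $i_s$ is in $s$. This gives (G1). Condition (G2) holds for the profiles of $\pi$ and is preserved when overlapping profiles are replaced by their union.

For (G3), the tasks between leaders are discharged on $\sigma$ and hence on $\rho$. Let $X,Y$ be components, at least one of them a contributor profile, and let $\Theta$ be in the list. There are distinct clients $i$ in $X$ and $j$ in $Y$, since a contributor profile contains at least two clients of $\pi$. The segment $\sigma$ discharges $\task{i,j,\Theta}$. This provides the states or transitions required for compatibility.

For (G4), a client in a trivial component never moves on $\sigma$. Its process task is therefore disabled in some configuration of $\sigma$ under weak fairness, and in all of them under strong fairness.
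\qed
\end{proof}

The converse is the central step. We have to turn a round into a cycle that discharges the tasks of every pair of clients, including the clients that we add for this purpose.

\begin{lemma}\label{lem:sufficient}
If there is a good round, some initialized infinite computation satisfies $\Asm$ and meets the objective.
\end{lemma}
\begin{proof}
Let $\rho$ be a good round, with $v$, $S$, and $T$ as above. We proceed in four stages.

\emph{A cycle that supplies all messages.}
Each transition of $T$ lies on a cycle. Adding up such cycles, we get a flow $f:T\to\mathbb{N}$ whose inflow equals its outflow at every state, and where each $f(t)$ is at least the length of $\rho$. Let $d$ be a tuple of contributors that has, for each $t\in T$, exactly $f(t)$ clients \emph{assigned} to $t$. They are placed in the source of $t$. If $T=\emptyset$, the tuple is empty.

Starting in $(v,d)$, we replay the steps of $\rho$. The leaders act as in $\rho$. If the sender in $\rho$ is a contributor taking $t$, a client assigned to $t$ that has not moved yet sends instead. There are enough of them by the choice of $f$. A client assigned to a receive takes it when the message is first sent. This moment exists, because the receive occurs in $\rho$. In the end, the remaining clients take their assigned sends without receivers.

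Now each contributor has taken its transition once. By flow conservation, we have reached $(v,d)$ up to a permutation $\tau$ of the contributors. We repeat the replay with the roles permuted, as many times as the order of $\tau$. This gives a cycle
\[
\beta=(v,d)\rightarrow^+(v,d).
\]
On $\beta$, each leader traverses exactly its profile, the contributors use only $T$, and every message received in $T$ is sent.

\emph{Moving single contributors.}
In a configuration, an \emph{engine} is a set of contributors whose states form the same multiset as $d$. Suppose the leaders are in $v$ and $E$ is an engine. Then a contributor outside $E$ can follow any path of $(S,T)$, while all other clients end where they started. It takes a send on its own. To take a receive, it joins a suitable step while the leaders and $E$ run $\beta$ once.

\emph{Closing the round.}
By (G1), let $b$ be reachable with abstraction $(v,S)$. Let $K=\max\{2|d|+2,|b|\}$. We add $K$ copies of every contributor to $\rho$ and obtain $c\rightarrow^+c'$. In both $c$ and $c'$, each state of $S$ holds at least $K$ contributors. In particular, $c$ is reachable: copy contributors on the way to $b$ and renumber them.

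Choose an engine $E$ in $c$, and then an engine $E'$ in $c'$ that is disjoint from $E$. The states of a contributor in $c$ and $c'$ lie in the same component of $(S,T)$. Starting in $c'$, we use $E'$ to move the members of $E$ to their states in $c$. Now $E$ is an engine again, and we use it to move all other contributors to their states in $c$. We have extended the round to a cycle at $c$.

\emph{Discharging the remaining tasks.}
We append further cycles at $c$. They need no new clients, as any two clients are avoided by some engine in $c$. First, each contributor makes a tour through all transitions of its component.

Second, consider a task $\task{i,j,\Theta}$ where $i$ or $j$ is a contributor. Fix an engine that avoids both. By (G3), the profiles of $i$ and $j$ contain states $p,q$ in which the task is disabled, or transitions with $(t,t')\in\Theta$. In the latter case, let $p,q$ be the sources of $t,t'$. We move $i$ to $p$ if $i$ is a contributor, and $j$ to $q$ if $j$ is a contributor.

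If both are contributors, the task is now disabled, or we perform it in one step. Otherwise, the contributor waits while the leaders and the engine run $\beta$. If $p,q$ disable the task, it is discharged when the leader passes through its state. If we have $(t,t')$ and the leader is $i$, then $j$ joins a step in which $i$ takes $t$. If we have $(t,t')$ and the leader is $j$, we pick a step in which $j$ takes $t'$ and remove $j$ from its receivers. Right after it, we insert a step in which $i$ takes $t$ and $j$ takes $t'$, and then finish $\beta$. In all cases, we finally move the contributors back to their states in $c$.

Let $\pi$ reach $c$ and then repeat the concatenation of all these cycles forever. The profiles in $\pi$ are exactly those of $\rho$. So (G2) gives the objective and send fairness. Pair tasks between leaders are discharged within the round, and all other pair tasks in the last stage. A client with a non-trivial profile performs its process task infinitely often. For the other clients, (G4) gives the required process fairness, since each configuration of $\rho$ reappears with the same set of states.
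\qed
\end{proof}

\section{Send Fairness and Process Fairness}\label{sec:process}

Without pair tasks, we need no leaders. Call a subgraph $(S,T)$ of $P$ \emph{closed} if $T\neq\emptyset$, each transition lies on a cycle, and each receive in $T$ matches a send in $T$. The graph of a round without leaders is closed. Conversely, each closed graph belongs to a round. To see this, place one idle client in each state of $S$ and one client in the source of each transition of $T$. Then let each of the latter take its transition, the receivers together with a matching sender.

We first show that the polynomial bound of~\cite{CMS19} extends to send fairness.

\begin{theorem}\label{thm:send}
For each of the three objectives, Liveness under weak or strong send fairness is in $\PT$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:reach}, \ref{lem:necessary}, and~\ref{lem:sufficient}, we look for a \emph{solution}: a closed graph $(S,T)$ with $\reach(S)=S$ whose components are send-fair and meet the objective. We start from $(Q,\delta)$ and repeatedly apply the first rule below that changes the graph. Deleting a state also deletes its transitions.
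\begin{enumerate}
\item Delete a transition that lies on no cycle, or a receive that matches no send in $T$.
\item Delete the states outside $\reach(S)$.
\item If a component $X$ fails to be send-fair because of $\Sigma$, delete the states of $X$ that are sources of transitions in $\Sigma$.
\item For (O3) only, delete the transitions of a component without a final state.
\end{enumerate}
Every solution remains a subgraph of the current graph. This is clear for Rule~1, and for Rule~2 it follows from the monotonicity of $\reach$. For the other rules, note that a component $Y$ of a solution that shares a state with a current component $X$ is contained in $X$. In Rule~3, $T_Y$ is then disjoint from $\Sigma$. Under strong fairness, $Y$ therefore has no source of $\Sigma$. Under weak fairness, all states of $X$ are such sources, so there is no such $Y$. In Rule~4, $Y$ has no final state and must be trivial.

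The process stops after at most $|Q|+|\delta|$ applications. We accept if the final graph has a transition and its components meet the objective. In that case it is a solution. Conversely, if it contains a solution, it has a transition and inherits (O1) or (O2), while (O3) holds by Rule~4.
\qed
\end{proof}

Process fairness is harder because a client that has stopped restricts the states that others may use. The next two lemmas prove Theorem~\ref{thm:main}(a). Note that strong fairness implies weak fairness.

\begin{lemma}\label{lem:np}
Liveness under weak or strong process fairness is in $\NP$.
\end{lemma}
\begin{proof}
Guess a closed graph $(S,T)$. Check $\reach(S)=S$, the objective, and that no send leaves the state of a trivial component. For strong fairness, the rest of (G4) can be read off the graph.

For weak fairness, write $U\Rightarrow U'$ if a possibly empty computation over $T$ leads from a configuration with set of states $U$ to one with set of states $U'$. For each trivial component with state $q$, we guess a set $U_q\subseteq S$ in which no state offers to $q$, and verify $S\Rightarrow U_q$ and $U_q\Rightarrow S$. A good round provides such sets. Conversely, gluing these computations to a round with graph $(S,T)$ yields a good round.

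To verify $U\Rightarrow U'$, we let clients remember where they started. Take the states $U\times S$, the initial states $(u,u)$ for $u\in U$, and let $T$ act on the second component. Guess a non-empty $W\subseteq U\times U'$ with projections $U$ and $U'$, and test $\reach(W)=W$ in this network.
\qed
\end{proof}

\begin{lemma}\label{lem:nphard}
From a CNF formula, one can construct a network in polynomial time with the following properties. If the formula is satisfiable, an initialized infinite computation satisfies all six classical assumptions. If it is not, no initialized infinite computation is weakly process fair.
\end{lemma}
\begin{proof}
Let $C_1,\dots,C_n$ be the clauses. The initial states are $s$ and $r_0$. For each variable $x$, each $j\in[1..n]$, and each literal $\ell\in C_j$, we have the transitions
\begin{gather*}
s\snd{x}w_x\rcv{\m{go}}h_x,\qquad h_x\snd{\m{kill}_x}\bot,\qquad
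s\snd{\neg x}f_x\rcv{\m{kill}_x}f_x,\\
r_{j-1}\rcv{\ell}r_j,\qquad \bot\rcv{\m{kill}}\bot.
\end{gather*}
Moreover, if $q$ is $r_n$ or one of the $h_x$, we have $q\snd{\m{go}}q$ and $q\snd{\m{kill}}\bot$.

Given a satisfying assignment, we use one client per clause. In order, each sends a true literal of its clause and thereby moves a further client from $r_0$ towards $r_n$. That client sends $\m{go}$ to all clients in the states $w_x$. From then on, the clients in $r_n$ and in the $h_x$ take turns in sending $\m{go}$. No state of this configuration offers to any state in it, and the idle clients have no sends. So all six assumptions hold.

Now consider an initialized infinite computation that is weakly process fair. All cycles of the automaton are self-loops, so every client ends in a fixed state. Only $\m{go}$ is sent infinitely often. Hence some client ends in $r_n$ or in an $h_x$, where it offers to $\bot$ and to all $w_x$ forever. A client that ends in $\bot$, $w_x$, or $f_x$ moves only finitely often. By fairness, no client ends in $\bot$ or $w_x$. A sender of $x$ therefore ends in $h_x$, while a sender of $\neg x$ ends in $f_x$. As $h_x$ offers to $f_x$, fairness excludes that both $x$ and $\neg x$ were sent. Finally, the first $\m{go}$ is sent from $r_n$, so each clause contains a literal that was sent. The formula is satisfiable.
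\qed
\end{proof}

\section{Weak Channel Fairness}\label{sec:weak}

We turn to Theorem~\ref{thm:main}(b). Consider a state with the transitions $q\snd{\m{go}}q$, $q\snd{\m{kill}}\bot$, and $q\rcv{\m{kill}}\bot$. Under weak channel or weak communication fairness, one client can stay in $q$ forever, but two cannot. So leaders are indeed necessary. By Lemma~\ref{lem:necessary}, there are few enough of them to be stored in polynomial space.

\begin{lemma}\label{lem:pspace}
If $\Asm$ contains neither strong channel nor strong communication fairness, Liveness under $\Asm$ is in $\PS$.
\end{lemma}
\begin{proof}
Call a step \emph{small} if it has at most $|Q|+|\delta|$ contributors. Any step can be made small. Keep one contributor for each transition that contributors take, and one for each state in which a contributor is idle. This preserves both abstractions, the actions of the leaders, and the set of transitions taken by contributors.

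The algorithm guesses $k\leq|Q|$ and an abstraction $(v,S)$. It then guesses small steps one at a time, each starting in the abstraction in which the previous one ended. A first, possibly empty, sequence has to lead from the abstraction of an initial configuration to $(v,S)$. A second, non-empty sequence has to lead from $(v,S)$ to $(v,S)$. Along the second sequence, the algorithm records
\begin{itemize}
\item the states and transitions of each leader, and those of the contributors,
\item the pair tasks between leaders that have been discharged, and
\item the states $q$ such that some configuration had no state offering to $q$.
\end{itemize}
It accepts if these records satisfy the conditions on a round and (G2) to (G4). This takes polynomial space.

If a good round with $k\leq|Q|$ exists, we get an accepting run by making its steps small, along with those of the computation given by (G1). Conversely, we glue the steps of each sequence of an accepting run. Copying contributors adds no states or transitions. It keeps the actions of the leaders and the abstractions of all old configurations. So the first sequence yields (G1), and the second one a good round. The claim follows from Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient} and Savitch's theorem.
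\qed
\end{proof}

For the lower bound, we reduce from the question whether given deterministic finite automata accept a common word, which is $\PS$-complete~\cite{Kozen77}. Fairness ensures that each automaton is simulated by a single client.

\begin{lemma}\label{lem:pspacehard}
From deterministic finite automata $A_1,\dots,A_n$, one can construct a network in polynomial time with the following properties. If the automata accept a common word, an initialized infinite computation satisfies all six classical assumptions. If they do not, no initialized infinite computation is weakly channel fair or weakly communication fair.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the alphabet, and assume that the automata have disjoint sets of states. We add a loop with a fresh letter $\#$ to every accepting state.

The network has \emph{roles} $0,\dots,n$. Role $r\geq 1$ consists of the states of $A_r$ and of intermediate states. For each transition $s\xrightarrow{a}s'$ and each state $s$ of $A_r$, it has
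\[
s\rcv{(a,r)}[a,s']\snd{(a,r+1)}s',\qquad s\rcv{\m{go}}s.
\]
Role $0$ consists of the states in the following transitions, where $a$ ranges over $\Gamma$:
\begin{gather*}
u\rcv{\m{fuel}}u',\qquad u'\snd{(a,1)}u_a\rcv{(a,n+1)}u,\\
u'\snd{(\#,1)}u_\#\rcv{(\#,n+1)}\top,\qquad \top\snd{\m{go}}\top.
\end{gather*}
Three further states belong to no role. They have the transitions $g\snd{\m{fuel}}g'$ and $\bot\rcv{\m{kill}_0}\bot$. Finally, each state $q$ of a role $r\geq 0$ has $q\snd{\m{kill}_r}\bot$ and $q\rcv{\m{kill}_r}\bot$. The initial states are $u$, $g$, and those of the $A_r$.

Let $w$ be a common word. We use one client per role and $|w|+1$ clients in $g$. The letters of $w\#$ are passed through all roles, one after the other. Then the client in $\top$ sends $\m{go}$ forever, and the clients of all other roles receive it each time. These are the only enabled communications. The remaining clients are in $g'$ and have no transitions. So all six assumptions hold.

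Now consider an initialized infinite computation that is weakly channel fair or weakly communication fair. Each client sends $\m{fuel}$ or a message $\m{kill}_r$ at most once. So messages $(\cdot,1)$ are sent finitely often, and by induction on $r$ the same holds for messages $(\cdot,r)$. Eventually only $\m{go}$ is sent. Hence each client ends in a fixed state, and some client ends in $\top$.

Suppose that two clients $i\neq j$ end in the same role, or that $i$ ends in $\top$ and $j$ in $\bot$. Then $i$ can forever send a message $\m{kill}_r$ that $j$ can receive. But $j$ receives from $i$ only finitely often, since $\m{go}$ is sent only in role $0$ and received only in the other roles. This violates both fairness assumptions. Hence no client ever enters $\bot$, and each role has at most one client throughout.

On its way to $\top$, the client of role $0$ sends messages $(\cdot,1)$ that spell a word $w\#$. It receives equally many messages $(\cdot,n+1)$. The client of role $r$ forwards a subsequence of the messages $(\cdot,r)$. So each role has a client, and this client forwards all of $w\#$. Every $A_r$ accepts $w$.
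\qed
\end{proof}

\section{Strong Channel Fairness}\label{sec:strong}

We prove Theorem~\ref{thm:main}(c) in a stronger form. An infinite computation has \emph{fair links} if the following holds for all clients $i\neq j$. If, infinitely often, $i$ sends a message while $j$ has a receive for it, then $j$ receives from $i$ infinitely often. This condition never forces a client to send. It follows from strong channel fairness, which in turn follows from strong communication fairness. A computation is \emph{lossless} if each message is received by all other clients that have a receive for it when it is sent.

\begin{theorem}\label{thm:gap}
From a two-counter machine $M$, one can construct a broadcast network with $16$ messages and the following properties.
\begin{enumerate}
\item If $M$ halts, there is an initialized infinite computation that is lossless and strongly fair for all send, process, channel, and communication tasks.
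\item If $M$ does not halt, no initialized infinite computation has fair links.
\end{enumerate}
\end{theorem}

Here, $M$ is deterministic and starts with both counters at zero, and halting is undecidable~\cite{Minsky67}. So liveness is undecidable under every notion of fairness that admits the computations in the first item and implies fair links. This covers all sets $\Asm$ in Theorem~\ref{thm:main}(c).

A non-halting location $\ell$ of a counter machine has either one edge $(\ell,\m{inc}_z,\ell')$ or two edges $(\ell,\m{dec}_z,\ell')$ and $(\ell,\m{zero}_z,\ell'')$, for some counter $z$. We first turn $M$ into a machine $M'$ with counters $1,2,3$. It simulates $M$ and increments counter $3$ before each instruction. When $M$ halts, $M'$ \emph{cleans up}: for each counter in turn, it increments the counter twice and then decrements it to zero. It then returns to its initial location.

If $M$ halts, $M'$ returns to its initial configuration. Conversely, suppose that $M'$ has an infinite run with bounded counters from \emph{any} configuration. The clean-up always terminates, and the simulation cannot last forever because of counter $3$. So the run contains a complete clean-up, followed by a simulation that starts from zero and ends. Hence $M$ halts.

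The network has two kinds of clients. A \emph{controller} stores the location. A \emph{token} is free in state $0$, and counts for counter $z$ in state $z\in\{1,2,3\}$. The messages are six \emph{requests} $\m{up}_z,\m{test}_z$, nine \emph{replies} $\m{inc}_z,\m{dec}_z,\m{zero}_z$, and a message $\m{nop}$ that nobody receives. Each reply $o$ has a request, a source, and a target:
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c}
o & \m{req}(o) & \m{src}(o) & \m{tgt}(o)\\
\hline
\m{inc}_z & \m{up}_z & 0 & z\\
\m{dec}_z & \m{test}_z & z & 0\\
\m{zero}_z & \m{test}_z & 0 & 0
\end{array}
\]
For each edge $(\ell,o,\ell')$ of $M'$, a controller has the transitions
\[
\ell\snd{\m{req}(o)}\bar\ell\rcv{o}\ell'.
\]
Two edges that leave the same location share their send. For each reply $o$, a token has the transitions
\[
\m{src}(o)\rcv{\m{req}(o)}A_o\snd{\m{nop}}B_o\snd{o}\m{tgt}(o),\qquad A_o\snd{\m{nop}}\m{src}(o).
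\]
A token in $A_o$ or $B_o$ is \emph{busy}. With the last transition, it \emph{withdraws}.

In addition, there are \emph{fatal} receives that lead to a state without transitions. Every controller state has one for every request. Every busy state has one for every reply. State $z$ has one for $\m{zero}_z$. The initial states are $0$ and the initial location of $M'$.

Theorem~\ref{thm:gap} follows from the next two lemmas. The key to the first is that clients of the same kind exchange only fatal messages. A link between them cannot meet its obligation by delivering harmless ones.

\begin{lemma}
If an initialized infinite computation has fair links, then $M$ halts.
\end{lemma}
\begin{proof}
Let $i\neq j$ start as clients of the same kind. Then $j$ receives from $i$ at most once. As links are fair, $i$ only finitely often sends a message for which $j$ has a receive. There are finitely many pairs, so from some point on the following holds.
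\begin{enumerate}
\item[(1)] When a request is sent, no other client is in a controller state.
\item[(2)] When a reply is sent, no other token is busy. If the reply is $\m{zero}_z$, no token is in state $z$.
\end{enumerate}
In particular, no fatal receive is taken after this point.

A token sends at most twice per request it receives. So there are infinitely many requests. By (1), a single controller remains. It alternates forever between sending a request and receiving a reply. By (2), no token is busy right after a reply.

Consider a moment at which the controller has just received a reply and is in $\ell$. The only possible step is its request, which makes some tokens busy. No further token becomes busy while the controller waits. Let $o$ be the first reply sent after the request. By (2), all other tokens that became busy have withdrawn by then. After this reply, no token can send. As the computation is infinite, the controller must receive this very reply, and it follows an edge $(\ell,o,\ell')$.

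Altogether, one token has gone from $\m{src}(o)$ to $\m{tgt}(o)$, and all others are where they were. If $o=\m{zero}_z$, then state $z$ is empty by (2). So the location and the numbers of tokens in the states $1,2,3$ have changed by a correct step of $M'$. We obtain an infinite run of $M'$ whose counters are bounded by the number of clients. Hence $M$ halts.
\qed
\end{proof}

\begin{lemma}
If $M$ halts, there is an initialized infinite computation that is lossless and strongly fair for all four kinds of tasks.
\end{lemma}
\begin{proof}
Consider the run of $M'$ from its initial configuration back to it. Let $N$ be the largest sum of the counters on this run. We use one controller and $N+2$ tokens, and simulate an edge $(\ell,o,\ell')$ as follows. The controller sends its request, and all tokens that can receive it do so. At least one token is now in $A_o$, and we select one. All other busy tokens withdraw. Then the selected token moves to $B_o$ and sends $o$, which the controller receives. After the whole run, the network is back in its initial configuration. We perform this cycle once for each permutation of the tokens, and repeat the result forever.

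No communication with a fatal receive is ever enabled. Indeed, there is only one controller, a token in $B_o$ is the only busy token, and state $z$ is empty while a token is in $B_{\m{zero}_z}$. Other communications are enabled only when the controller is in a location $\ell$ or a token is in some $B_o$. In both cases, the next step performs all enabled communication tasks. So the computation is lossless and strongly fair for channels and communications.

The controller takes its only send whenever it is in a location. During the clean-up, each of the nine operations $o$ is executed at least once while two or more tokens are in $\m{src}(o)$. One of them replies and another one withdraws. So each send of the token automaton is taken by some token and, due to the permutations, by every token. This gives strong fairness for sends. All clients move infinitely often, which gives strong fairness for processes.
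\qed
\end{proof}

\section{Model Checking under Fairness}\label{sec:mc}

We transfer the results to the two model checking problems of~\cite{CMS19}. States are labeled by sets of propositions. A client in $\Inf(\pi)$ satisfies an LTL formula $\varphi$ if the labels along its own path in $P$ do.

\decision{Fair (Sparse) Model Checking under $\Asm$}{A labeled broadcast network $\net$ and an LTL formula $\varphi$.}{In each initialized infinite computation $\pi$ that satisfies $\Asm$, does every (some) client in $\Inf(\pi)$ satisfy $\varphi$?}

For $\Asm=\emptyset$, the bound in~\cite{CMS19} is $2^{O(|\varphi|)}\cdot|\net|^{O(1)}$. It extends to send fairness. Unless $\PT=\NP$, it extends to no classical assumption, whatever dependence on the formula we allow.

\begin{theorem}
The following holds for both problems.
\begin{enumerate}
\item Under weak or strong send fairness, they can be solved in time $2^{O(|\varphi|)}\cdot|\net|^{O(1)}$.
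\item For each fixed formula, they are in $\coNP$ in case (a) of Theorem~\ref{thm:main}, and in $\PS$ in case (b).
\item For $\varphi=\mathit{false}$, they are $\coNP$-hard in case (a), $\PS$-hard in case (b), and undecidable in case (c).
\end{enumerate}
\end{theorem}
\begin{proof}
An infinite computation has $\Inf(\pi)\neq\emptyset$. So for $\varphi=\mathit{false}$, the answer is positive exactly if no initialized infinite computation satisfies $\Asm$. The third item follows from Theorem~\ref{thm:main} with $F=Q$.

For the upper bounds, we use the product construction of~\cite{CMS19}. A B\"uchi automaton $B$ for $\neg\varphi$ can be built in time $2^{O(|\varphi|)}$~\cite{VW86}. We assume that it has an initial state, and a successor for each state and letter. A transition $q\xrightarrow{\m{op}}q'$ of $P$ has the \emph{lift} $(q,b)\xrightarrow{\m{op}}(q',b')$ whenever $B$ moves from $b$ to $b'$ on the label of $q$. The product consists of all lifts. A state $(q,b)$ is initial if $q$ and $b$ are, and final if $b$ is.

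We replace each set $\Sigma$ and each set $\Theta$ by the set of all lifts of its members. A transition that leaves $q$ has a lift leaving $(q,b)$ for every $b$. Hence a task is enabled or performed in the product exactly if it is enabled or performed in the projection to $\net$. So projection preserves and reflects fairness. Moreover, a computation of $\net$ can be lifted by choosing a run of $B$ for each client independently.

It follows that a counterexample to \emph{Fair Model Checking} exists exactly if the product has an initialized infinite computation that satisfies $\Asm$ and meets (O2). The same holds for \emph{Sparse Model Checking} and (O3). The proofs of Theorem~\ref{thm:send} and of Lemmas~\ref{lem:np} and~\ref{lem:pspace} cover the general tasks of Section~\ref{sec:rounds}, and so give the first two items.
\qed
\end{proof}

\end{document}
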